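# Eliciting Bounded Densities with Finitely Many Bets

Claude

*Autonomous unpublished manuscript*

We determine, up to a constant factor, how accurately a bounded-loss market on $[0,1]$ can elicit a bounded density when portfolios are deterministic functions of the outcome taking at most $k$ values. Discretization gives error $O(1/k)$. We show that for any fixed density bound $M\ge2$, the optimal worst-case error in the distribution function is $\Theta(1/(k\log k))$. The lower bound holds for every cost function or scoring rule with bounded expected loss, even if only the mean is wanted. The upper bound is attained by a bounded proper scoring rule, and by a convex cost function market maker whose loss is bounded at almost every outcome. Both are tuned to $k$ and $M$ and take bets on general measurable events. With $k$-piece step functions, or with the practical market maker of Chen et al. [2013], the error is $\Omega(1/k)$. Additionally, no scoring rule with finite-valued payoffs is strictly proper for all densities bounded by 2, although one with zero–one payoffs is strictly proper for all continuous densities.

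Additional Key Words and Phrases: Prediction markets, scoring rules, simple portfolios, lower bounds

## 1. INTRODUCTION

A prediction market learns what a trader believes by observing what she buys. When there are finitely many outcomes, an automated market maker can give each belief its own optimal portfolio, so that the purchase identifies the belief [Hanson 2003; Abernethy et al. 2013]. Chen et al. [2013] extended this theory to measurable outcome spaces by allowing portfolios to range over a Banach space of functions.

Their practical market for $[0,1]$ is more restricted. Traders place finitely many bets on events, so every liability is a simple function, and costs are found by a convex program with one variable for each level set. No grid is fixed in advance, and the market's beliefs are allowed to range over all densities. This raises two questions. Can simple portfolios actually express all of these beliefs? And if a portfolio has $k$ level sets, how much more can it reveal than a histogram with $k$ bins?

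We answer both questions for a myopic, risk neutral trader whose density is bounded by a constant $M\ge2$. We call two beliefs confounded if the same portfolio is optimal for both, up to a tolerance that the designer may make arbitrarily small. We measure a mechanism by the largest distance between the distribution functions of confounded beliefs.

*A lower bound.* Every mechanism with $k$-valued payoffs and bounded expected loss confounds two densities whose means differ by at least $1/(4k\ln 4k)$. The bound becomes $\Omega(1/k)$ if portfolios are step functions with $k$ pieces, or if costs are invariant under rearranging outcomes, as in the market of Chen et al. [2013] (Theorem 1). In the worst case, these designs are within a constant factor of a fixed grid at best.

*A matching construction.* The logarithm in the lower bound is necessary. We construct a bounded proper scoring rule with $k$-valued payoffs under which every optimal report has a distribution function within $2M/(k\ln k)$ of the truth (Theorem 3). We also construct a convex cost function, with loss bounded almost everywhere, whose prices are within $3M/(k\ln k)$ of the truth at any nearly optimal $k$-valued liability (Theorem 4). Both depend on $k$ and $M$, and both use general measurable events.

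*Exact elicitation.* Finite-valued payoffs cannot determine even the mean of every density bounded by 2, whatever the loss and however the number of values varies with the report (Theorem 2). The answer to the first question is therefore no. Discontinuous beliefs are essential to this result, since a single zero–one bet can identify every continuous density (Theorem 5).

**Other Related Work.** Dudík et al. [2021] designed interval markets with logarithmic-time operations, including one whose loss is independent of the precision. Hossain et al. [2024] gave efficient algorithms for more general set systems, and Amini et al. [2023] studied market makers on general probability spaces. Strictly proper scoring rules for densities are classical when payoffs are unrestricted [Gneiting and Raftery 2007]. Elicitation complexity [Lambert et al. 2008; Frongillo and Kash 2021] limits the dimension of the report, whereas we allow any report and limit the payoff. We are not aware of earlier lower bounds in terms of the number of payoff values, or of an earlier mechanism that improves on the order $1/k$.

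Two payoff values suffice if payments may depend on an independent lottery [Allen 1987; Hossain and Okui 2013]. Throughout this paper, payments depend only on the trade and the outcome. We credit the techniques we borrow where they are used.

**Organization.** Section 2 sets up a model covering both cost functions and scoring rules. Section 3 proves the lower bounds, and Section 4 gives the matching constructions. Section 5 treats continuous densities. Two longer proofs appear in the appendix.

## 2. THE ECONOMICS OF TRADING SIMPLE PORTFOLIOS

In this section we recall the market model and define what it means for a trade to reveal a belief approximately.

### 2.1. Cost Function Market Makers

The outcome space is $\Omega=[0,1]$, with Lebesgue measure $\lambda$. Beliefs lie in

$$\mathcal D_M=\Big\{f:\ 0\le f\le M,\ \int f\,d\lambda=1\Big\},\qquad M\ge2,$$

where densities that agree almost everywhere are identified. We write $\langle b,f\rangle=\int bf\,d\lambda$.

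A *portfolio* is a bounded measurable function. It is *$k$-valued* if it takes at most $k$ values, and $B_{simple}$ is the space of all finite-valued portfolios. Bets on $k-1$ disjoint or nested events give a $k$-valued portfolio. Bets on $n$ arbitrary events give a $2^n$-valued one.

A cost function $C$ on a space $B$ of portfolios charges $C(\ell')-C(\ell)$ to move the market's liability from $\ell$ to $\ell'$. We use the following terminology of Chen et al. [2013].

- The *prices* at $\ell$ are the directional derivatives $\nabla C(\ell;b)$. They *agree with* $f$ if they equal $\langle b,f\rangle$ for all $b\in B$.
- $C$ is *$P$-expressive* if each belief in $P$ agrees with the prices at some liability.
- Such a $C$ is *$P$-incentive compatible* if, for each belief in $P$, the liabilities maximizing expected profit are exactly those whose prices agree with it.
- The market maker's *loss* at outcome $\omega$ is $\ell(\omega)-C(\ell)+C(0)$.

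### 2.2. Menus

A *menu* is a nonempty set $S$ of portfolios, called *items*, which represent payoffs net of cost. Its value to a trader with belief $f$ is

$$V(f)=\sup_{s\in S}\ \langle s,f\rangle. \tag{value}$$

An item $s$ is *$\delta$-optimal* for $f$ if $\langle s,f\rangle\ge V(f)-\delta$, and *optimal* if this holds with $\delta=0$. A menu is $k$-valued if all its items are.

A trader who may move a market to any $k$-valued liability chooses from the menu of functions $\ell-C(\ell)+C(0)$. The current liability only adds a constant to her expected profit. A scoring rule assigns an item $s_g$ to each report $g$. It is *proper* if $s_f$ is always optimal for $f$, and *strictly proper* if no other report is optimal.

**Property 1 (Bounded Expected Loss).** *The value $V$ is bounded above on $\mathcal D_2$.*

A bound on the loss at almost every outcome implies Property 1.

**Property 2 (Symmetry).** *Every function with the same distribution under $\lambda$ as an item is almost everywhere equal to an item.*

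Our bound for symmetric menus applies to the practical cost function of Chen et al. [2013],

$$C(\ell)=\sup_p\ \int\ell\,dp-\sum_\omega p(\{\omega\})^2+\int\arctan\Big(\frac{dp}{d\lambda}\Big)d\lambda,$$

where $p$ ranges over mixtures of densities and atoms. If a simple $\ell$ has no nonempty null level set, spreading each atom over its level set can only increase the objective. By Jensen's inequality, $C(\ell)$ then depends only on the distribution of $\ell$. Any other simple liability is almost everywhere equal to one of these and costs at least as much. It can therefore be dropped from the menu without changing $V$.

### 2.3. Accuracy

We compare beliefs by

$$d(f,g)=\sup_{x\in[0,1]}\Big|\int_0^x(f-g)\,d\lambda\Big|. \tag{distance}$$

The probabilities they assign to any interval differ by at most $2d(f,g)$. The mean $m(f)=\int\omega f(\omega)\,d\omega$ satisfies $|m(f)-m(g)|\le d(f,g)$.

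If two beliefs at distance $\varepsilon$ share a $\delta$-optimal item, then any estimate computed from that item is wrong by at least $\varepsilon/2$ for one of them. In particular, this applies to the market's prices after the trade.

## 3. LIMITS ON ELICITING BELIEFS WITH SIMPLE PORTFOLIOS

A portfolio's expected payoff does not change when probability moves within one of its level sets. However, such a move may make another portfolio more attractive. In this section we find beliefs at which this does not happen, by maximizing the convex function $V$ over a suitable set.

### 3.1. Flows and Level Sets: Mathematical Background

Let $X$ be the Banach space of functions $h\in L^\infty(\lambda)$ with $\int h\,d\lambda=0$. Let $\kappa\ge0$ be a bounded, symmetric, measurable function on $[0,1]^2$ with $\int\kappa(x,y)\,dy\le\rho$ for every $x$. We think of $\kappa(x,y)$ as the capacity for moving probability between $x$ and $y$. For a portfolio $s$, define

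$$\Gamma(s)=\iint_{s(x)=s(y)}\kappa(x,y)\,|x-y|\,dx\,dy. \tag{hidden movement}$$

**Lemma 1 (Confounded Beliefs).** *Let $\rho<r\le1$, and let $S$ be a menu whose value is bounded above on $\{1+h: h\in X,\ \|h\|_\infty\le r\}$.*

*(a) For every $\delta>0$, some item $s$ is $\delta$-optimal for two beliefs $f_\pm\in\mathcal D_2$ with $m(f_+)-m(f_-)=\Gamma(s)$.*

*(b) If every belief in $\mathcal D_2$ has an optimal item, the same holds with $\delta=0$.*

**Proof of (a).** A *flow* is a measurable function $\pi:[0,1]^2\to[-1,1]$ with $\pi(x,y)=-\pi(y,x)$. Let $K$ be the set of functions

$$u_\pi(x)=\int\kappa(x,y)\pi(x,y)\,dy .$$

For every bounded measurable $b$, antisymmetry gives

$$\langle b,u_\pi\rangle=\frac12\iint\kappa(x,y)\pi(x,y)\big(b(x)-b(y)\big)\,dx\,dy. \tag{1}$$

In particular $K\subseteq X$, and its elements have norm at most $\rho$.

Put $\sigma(s)=\max_{u\in K}\langle s,u\rangle$. By (1), this maximum is attained by any flow that equals $\operatorname{sign}(s(x)-s(y))$ wherever $s(x)\ne s(y)$. On the remaining pairs choose $\pi(x,y)=\pm\operatorname{sign}(x-y)$, and call the resulting maximizers $u_\pm^s$. Applying (1) to $b(x)=x$ gives $m(u_+^s)-m(u_-^s)=\Gamma(s)$.

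For $g\in X$ with $\|g\|_\infty\le r-\rho$, define the finite number

$$\Phi(g)=\sup_{u\in K}V(1+g+u)=\sup_{s\in S}\big(\langle s,1+g\rangle+\sigma(s)\big). \tag{2}$$

Choose $s$ within $\delta$ of the last supremum at $g=0$, and put $f_\pm=1+u_\pm^s$. Then $\langle s,f_\pm\rangle\ge\Phi(0)-\delta\ge V(f_\pm)-\delta$. $\square$

The set $K$ is a continuous version of the base polytope of a cut function, whose relation to level sets is standard in submodular analysis [Bach 2013]. Part (b) requires the supremum in (2) to be attained for some $g$, which we prove in Appendix A.1.

### 3.2. A Lower Bound

**Theorem 1 (Error of $k$-Valued Menus).** *Let $S$ be a $k$-valued menu with bounded expected loss, and let $\delta>0$. There are two beliefs in $\mathcal D_2$ that share a $\delta$-optimal item and whose means differ by at least*

1. *$1/(4k\ln 4k)$, in all cases;*
2. *$1/(16k)$, if each item is a step function with at most $k$ interval pieces;*
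3. *$1/(4k)$, if $S$ is symmetric.*

*If every belief in $\mathcal D_2$ has an optimal item, these statements also hold with $\delta=0$.*

**Proof.** *Part 1: General menus.* Take

$$\kappa(x,y)=\frac{\mathbf 1\{|x-y|\ge 1/(4k)\}}{2\ln(4k)\,|x-y|}.$$

Writing $\ln_+$ for the positive part of $\ln$, we have

$$\int\kappa(x,y)\,dy=\frac{\ln_+(4kx)+\ln_+(4k(1-x))}{2\ln 4k}\le\frac{\ln 2k}{\ln 4k}<1,$$

so Lemma 1 applies with $r=1$. If the level sets of $s$ have measures $\lambda_i$, the pairs with $s(x)=s(y)$ have measure $\sum_i\lambda_i^2\ge1/k$. The pairs with $|x-y|<1/(4k)$ have measure at most $1/(2k)$. Hence $\Gamma(s)\ge1/(4k\ln4k)$ for every item.

*Part 2: Step functions.* Take $\kappa(x,y)=(k/2)\mathbf 1\{|x-y|\le1/(2k)\}$, for which $\rho=1/2$. When $0\le t\le1/(2k)$, the set of $x$ such that $x$ and $x+t$ lie in the same piece has measure at least $1-kt\ge1/2$. Thus

$$\Gamma(s)\ge\frac k2\cdot2\int_0^{1/(2k)}\frac t2\,dt=\frac1{16k}.$$

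*Part 3: Symmetric menus.* Let $f_0(\omega)=2\omega$. The Hardy–Littlewood inequality says that replacing two functions by their nondecreasing rearrangements cannot decrease their inner product. By symmetry, $V(f)\le V(f_0)$ whenever $f$ has the same distribution as $f_0$. For the same reason, $f_0$ has a $\delta$-optimal item that is almost everywhere equal to a nondecreasing function $s$.

Let the level intervals of $s$ be $[x_{i-1},x_i)$, with lengths $\lambda_i$. Put $s'(\omega)=s(2\omega\bmod1)$, which is almost everywhere equal to an item. For $\omega\in[x_{i-1}/2,x_i/2)$ define

$$f_+(\omega)=2\omega+x_{i-1},\qquad f_+(\omega+\tfrac12)=2\omega+x_i .$$

Obtain $f_-$ from $f_+$ by swapping the two halves of $[0,1]$. Both pairs $(s',f_\pm)$ have the same joint distribution as $(s,f_0)$, so $s'$ is $\delta$-optimal for both beliefs. Passing from $f_-$ to $f_+$ moves mass $\sum_i\lambda_i^2/2$ to the right by $1/2$. The means therefore differ by at least $1/(4k)$. $\square$

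### 3.3. A Lack of Expressiveness

For exact elicitation we need no bound on the loss or on the number of values.

**Theorem 2 (No Exact Elicitation).** *Let $S$ be a menu in which every belief in $\mathcal D_2$ has an optimal item. Suppose every item is constant on some set of positive measure. Then some item is optimal for two beliefs in $\mathcal D_2$ with different means.*

**Proof.** The sets $\{h\in X:\|h\|_\infty\le1,\ V(1+h)\le n,\ V(1-h)\le n\}$ are closed, convex, and symmetric, and they cover the unit ball. By the Baire category theorem one of them has an interior point, and so contains a ball of some radius $r>0$ about zero. Apply Lemma 1(b) with $\kappa\equiv r/2$. A level set of positive measure makes $\Gamma(s)$ positive. $\square$

**Corollary 1 (Simple Portfolios Are Not Expressive).** *No scoring rule with finite-valued payoffs is strictly proper on $\mathcal D_2$. No cost function on a subspace of $B_{simple}$ containing the interval securities is both $\mathcal D_2$-expressive and $\mathcal D_2$-incentive compatible.*

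**Proof.** In either case every belief would have an optimal item, and no item would be optimal for two beliefs. For cost functions, the latter holds because interval prices determine a distribution. This contradicts Theorem 2. $\square$

## 4. MECHANISMS FOR [0, 1] WITH THE OPTIMAL RATE

Divide $[0,1]$ into consecutive intervals $J_1,\dots,J_k$ of length $1/k$, where $k\ge2$. A histogram uses its $i$th payoff value only on $J_i$, and learns nothing about the density inside that interval. We instead let every interval use every value, with a share inversely proportional to its distance from $J_i$. The value used at a point then places the density there in a narrow band.

### 4.1. Pricing Nested Bets

Let $H=\sum_{r=1}^k1/r>\ln k$ and $W_j=\sum_{i=1}^k1/(1+|i-j|)\ge H$. Define

$$w_{ij}=\frac{2M}{W_j\,(1+|i-j|)},\qquad \tau_{ij}=-M+\sum_{i'=1}^{i}w_{i'j}. \tag{shares}$$

Thus $\tau_{0j}=-M$ and $\tau_{kj}=M$.

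Let $Z$ be the set of measurable functions $z:\Omega\to[0,1]$, and let $\alpha_j(z)=k\int_{J_j}z\,d\lambda$. For $0\le i\le k$, define the price of $z$ in *layer $i$*, and the value of that layer, by

$$G_i(z)=\frac1k\sum_{j=1}^k\Big(\tau_{ij}\alpha_j(z)+\frac M2\alpha_j(z)^2\Big),\qquad R_i(f)=\max_{z\in Z}\ \langle z,f\rangle-G_i(z).$$

The maximum exists because $Z$ is weakly compact in $L^2$ and the objective is weakly continuous. For $f\in\mathcal D_M$ we have $0\le R_i(f)\le M+1$.

Given a choice $z_i$ in layer $i$, write $\alpha_{ij}=\alpha_j(z_i)$. The gradient of $G_i$ at $z_i$ is the function $t_i$ whose value on $J_j$ is $t_{ij}=\tau_{ij}+M\alpha_{ij}$. By concavity, $z_i$ is a maximizer for $f$ if and only if, almost everywhere,

$$z_i=1\ \text{ on }\{f>t_i\},\qquad z_i=0\ \text{ on }\{f<t_i\}. \tag{3}$$

We always take $z_0=1$ and $z_k=0$. These give $t_0=0$ and $t_k=M$, so they satisfy (3).

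**Lemma 2 (Bands).** *Let $z_0,\dots,z_k$ be maximizers for $f\in\mathcal D_M$. For $1\le i,j\le k$, the differences $t_{ij}-t_{i-1,j}$ and $\alpha_{i-1,j}-\alpha_{ij}$ are nonnegative, and*

$$(t_{ij}-t_{i-1,j})(\alpha_{i-1,j}-\alpha_{ij})\le\frac{w_{ij}^2}{4M}.$$

*If $t_{ij}>t_{i-1,j}$, then $z_i\le z_{i-1}$ almost everywhere on $J_j$. Moreover, the maximizers can be chosen as indicators of sets $\Omega=U_0\supseteq U_1\supseteq\dots\supseteq U_k=\emptyset$.*

**Proof.** By definition,

$$(t_{ij}-t_{i-1,j})+M(\alpha_{i-1,j}-\alpha_{ij})=w_{ij}>0.$$

If the first summand were negative, (3) would give $z_{i-1}\le z_i$ on $J_j$, making the sum negative. If it is positive, (3) gives $z_i\le z_{i-1}$ on $J_j$. If it is zero, the second summand equals $w_{ij}$. So both summands are nonnegative, and their product is at most $w_{ij}^2/4$.

For the last claim, let $U_i\cap J_j$ consist of the points of $J_j$ with $f>t_{ij}$, together with the leftmost points having $f=t_{ij}$, up to a total measure of $\alpha_{ij}/k$. This is possible by (3). The indicators have the same gradients $t_i$ and satisfy (3). The monotonicity just proved makes the sets nested. $\square$

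The next lemma shows why uncertainty within the bands has little effect on the distribution function.

**Lemma 3 (Crossing Bound).** *Let $h$ be integrable and vanish outside disjoint sets $E_1,\dots,E_k$. If $\int_{E_i\cap J_j}|h|\,d\lambda\le A\,w_{ij}^2/(4Mk)$ for all $i,j$, then for every $x$,*

$$\Big|\int_0^xh\,d\lambda\Big|\le\frac{2AM}{kH}+\sum_{i=1}^k\Big|\int_{E_i}h\,d\lambda\Big|.$$

**Proof.** Let $x\in J_{j_0}$. For $i\ge j_0$, the integral over $E_i\cap[0,x]$ involves only intervals $J_j$ with $j\le j_0$. For $i<j_0$, write it as the integral over $E_i$ minus the integral over $E_i\cap(x,1]$. The latter involves only $j\ge j_0$.

At most $2r+1$ of the pairs $(i,j)$ involved have $|i-j|=r$. Each contributes at most $AM/(kH^2(1+r)^2)$. Their total is at most

$$\frac{AM}{kH^2}\sum_{r=0}^{k-1}\frac2{1+r}=\frac{2AM}{kH}.\qquad\square$$

### 4.2. A Scoring Rule

To apply Lemma 3, we need to learn the probability of each band. We do so by letting the trader choose a stake in each layer. This is an instance of eliciting an optimal action together with its expected value [Frongillo and Kash 2021].

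**Theorem 3 (Scoring Rule with the Optimal Rate).** *For all $k\ge2$ and $M\ge2$ there is a proper scoring rule on $\mathcal D_M$, with $k$-valued payoffs in $[0,1]$, such that any $f,g\in\mathcal D_M$ sharing an optimal item satisfy*

$$d(f,g)\le\frac{2M}{k\ln k}.$$

*In particular, every optimal report is within this distance of the true belief.*

**Proof.** For nested sets $U_1\supseteq\dots\supseteq U_{k-1}$ and stakes $a_i\in[0,M+2]$, offer the item

$$s=\sum_{i=1}^{k-1}\Big(a_i\big(\mathbf 1_{U_i}-G_i(\mathbf 1_{U_i})+1\big)-\frac{a_i^2}2\Big). \tag{4}$$

Put $U_0=\Omega$ and $U_k=\emptyset$. The item is constant on each of the $k$ sets $E_i=U_{i-1}\setminus U_i$.

Under $f$, the $i$th summand has expectation at most $(R_i(f)+1)^2/2$. Equality holds exactly when $a_i=R_i(f)+1$ and $\mathbf 1_{U_i}$ is a maximizer in layer $i$. By Lemma 2, all these equalities can hold at once. Assign one such item to each report. The resulting rule is proper and uniformly bounded, so a positive affine transformation puts its payoffs in $[0,1]$.

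Suppose (4) is optimal for both $f$ and $g$. Then $\langle\mathbf 1_{U_i},f\rangle$ and $\langle\mathbf 1_{U_i},g\rangle$ both equal $a_i-1+G_i(\mathbf 1_{U_i})$. Hence $\int_{E_i}(f-g)\,d\lambda=0$ for every $i$.

By (3), both densities lie in $[t_{i-1,j},t_{ij}]$ almost everywhere on $E_i\cap J_j$. This set has measure $(\alpha_{i-1,j}-\alpha_{ij})/k$. Lemma 2 therefore lets us apply Lemma 3 to $h=f-g$ with $A=1$. $\square$

For the mean, we also obtain the optimal rate in terms of the number of overlapping bets.

**Corollary 2 (Eliciting a Mean with $n$ Bets).** *Fix $M\ge2$. Consider bounded proper scoring rules on $\mathcal D_M$ in which each item is a constant plus a linear combination of $n$ indicators of measurable sets. The least possible worst-case difference between the means of two beliefs sharing an optimal item is $\Theta(1/(n2^n))$.*

**Proof.** The lower bound is Theorem 1 with $k=2^n$. For the upper bound, require all stakes in (4) to be equal. The function $\sum_{i=1}^{k-1}\mathbf 1_{U_i}$ takes values in $\{0,\dots,2^n-1\}$, so its binary digits express the item using $n$ indicators.

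An optimal item still uses a maximizer in each layer, and its stake now determines $\sum_{i=1}^{k-1}R_i(f)$. If it is optimal for $f$ and $g$, it follows that $\sum_i i\int_{E_i}(f-g)\,d\lambda=0$. Consequently

$$|m(f)-m(g)|=\Big|\sum_i\int_{E_i}\Big(\omega-\frac ik\Big)(f-g)\,d\lambda\Big|\le\sum_{i,j}\frac{1+|i-j|}k\cdot\frac{w_{ij}^2}{4Mk}\le\frac M{kH}.\qquad\square$$

### 4.3. A Cost Function

A market must quote a price for every portfolio, and its traders may choose $k$-valued liabilities that are not of the form (4). The same rate is nevertheless attainable, with the market's own prices as the estimate.

**Theorem 4 (Market Maker with the Optimal Rate).** *For all $k\ge2$ and $M\ge2$ there are a convex cost function $C:B_{simple}\to\mathbb R$ and a tolerance $\delta>0$ with the following properties.*

1. *Prices exist at every liability $\ell$ and agree with a probability density $p_\ell$. The market is incentive compatible for the set of these densities.*
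2. *At every liability, the loss is at most $1$ at almost every outcome.*
3. *If $f\in\mathcal D_M$ and $\ell$ is $\delta$-optimal for $f$ among $k$-valued liabilities, then $d(p_\ell,f)\le3M/(k\ln k)$.*

The main component is the conjugate of $\sum_iR_i$ plus a small quadratic term. We combine it with a barrier, in the spirit of Chen and Pennock [2007], to bound the loss. The proof is in Appendix A.2.

The exceptional null sets in part 2 can be removed by limiting which versions of an event are offered. The lifting theorem of von Neumann [1931] gives an algebra of Lebesgue measurable sets containing exactly one set from each class modulo null sets. Restricting the market to these events costs a trader with a density nothing. Since no nonempty offered event is null, the loss bound then holds at every outcome.

## 5. CONTINUOUS BELIEFS AND A SINGLE BET

One might expect Theorem 2 to hold for continuous densities as well. In this section we show that it fails even for zero–one payoffs. The construction imitates the random price of Becker et al. [1964], using an irregular function of the outcome in place of the lottery.

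**Theorem 5 (A Single Bet Elicits a Continuous Density).** *There is a strictly proper scoring rule for the continuous densities on $[0,1]$ whose payoffs take only the values $0$ and $1$.*

**Proof.** Enumerate the pairs $(I_n,r_n)$, where $I_n\subseteq[0,1]$ is a nonempty open interval with rational endpoints and $r_n$ is a positive rational. Inductively choose pairwise disjoint compact nowhere dense sets $N_n,N_n'\subseteq I_n$ of positive measure. Let $v$ equal $r_n$ on $N_n$, $1/\lambda(N_n')$ on $N_n'$, and $1$ elsewhere. The measure $\mu(A)=\int_Av\,d\lambda$ is atomless, and it is infinite on every nonempty open interval.

Offer the items $\mathbf 1_A$ with $\mu(A)\le1$. We find the optimal ones by the Neyman–Pearson argument. For a continuous density $f$ and $t>0$, we have $\mu\{f\ge tv\}\le1/t$. As $t\downarrow0$, this measure increases to $\mu\{f>0\}=\infty$. Hence some $t>0$ satisfies

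$$\mu\{f>tv\}\le1\le\mu\{f\ge tv\}.$$

Choose $A_f$ between these two sets with $\mu(A_f)=1$, and pay $\mathbf 1_{A_f}$ for the report $f$. Every offered $A$ satisfies

$$\int_Af\,d\lambda\le t+\int_A(f-tv)\,d\lambda\le t+\int(f-tv)_+\,d\lambda,$$

with equality for $A_f$. So the rule is proper. Moreover, up to null sets, every optimal $A$ contains $\{f>tv\}$ and misses $\{f<tv\}$.

Suppose $A$ is also optimal for a continuous density $f'$ with threshold $t'$. If $f/t\ne f'/t'$, then, after exchanging the two if necessary, $f/t<r_n<f'/t'$ on some $I_n$. Almost every point of $N_n$ would lie both inside and outside $A$. Thus $f/t=f'/t'$, and since both densities integrate to one, $f=f'$. $\square$

Since the prize is fixed, this rule is truthful for any forecaster who maximizes her chance of winning it, whatever her attitude to risk.

Its incentives cannot be uniformly strong, however. In the proof of Lemma 1(a), we may approximate the two flows in $L^1$ by continuous flows. For the kernel in Part 1 of Theorem 1, this gives continuous densities that still lie in $1+K$. At any positive tolerance, the first bound of Theorem 1 therefore holds for continuous beliefs too, up to an arbitrarily small loss.

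## 6. CONCLUSION

For bounded densities on $[0,1]$ and mechanisms with bounded expected loss, the best $k$-valued portfolios improve on a $k$-bin histogram by a factor of order $\log k$, and no more. Achieving this gain requires level sets more complicated than intervals and costs that depend on where outcomes lie. Simple portfolios cannot remove the error altogether.

Our constructions are tuned to $k$ and $M$, and we have not optimized the tolerance in Theorem 4. It remains open whether one market attains the optimal rate for all $k$ at once, and whether the logarithmic gain survives without a bound on the density.

## A. OMITTED PROOFS

### A.1. Proof of Lemma 1(b)

We adapt the category argument that Lau [1975] used for farthest points, and combine it with the following result of Simons [1972].

**Fact 1 (Simons' Inequality).** *Let $(\phi_j)$ be a uniformly bounded sequence of real functions on a set $S$. Suppose that $\sum_jc_j\phi_j$ attains its supremum on $S$ whenever $c_j\ge0$ and $\sum_jc_j=1$. Then*

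$$\sup_{s\in S}\ \limsup_j\phi_j(s)\ \ge\ \inf_{\phi\in\operatorname{conv}\{\phi_j\}}\ \sup_{s\in S}\phi(s).$$

*Part 1: Normalizing the menu.* Let $\varepsilon_0=(r-\rho)/2$. Keep only the items that are optimal for some $1+h$ with $h\in X$ and $\|h\|_\infty\le\rho+\varepsilon_0$. This does not change $V$ at such beliefs, and it does not change $\Phi$ on the open ball $Y\subseteq X$ of radius $\varepsilon_0$.

On the ball of radius $r$, the original value $V(1+h)$ is bounded above by assumption, and below by the expectation of any fixed item. If a retained item $s$ is optimal at $1+h$ as above, and $h'\in X$ has norm at most $\varepsilon_0$, then

$$\langle s,h'\rangle\le V(1+h+h')-V(1+h).$$

So the retained items have uniformly bounded norms as functionals on $X$. It follows that $\langle s,1\rangle$ and $\sigma(s)$ are uniformly bounded. The functions $\psi_s(g)=\langle s,1+g\rangle+\sigma(s)$, and their supremum $\Phi$, have a common Lipschitz constant on $Y$.

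*Part 2: Choosing a center.* Write $S(g,\delta)=\{s:\psi_s(g)\ge\Phi(g)-\delta\}$. Let $O_n$ be the set of $g\in Y$ for which there exist $u\in K$ and $\delta>0$ with

$$\langle s,u\rangle\ge\sigma(s)-1/n\qquad\text{for all }s\in S(g,\delta). \tag{5}$$

This set is open, because $S(g',\delta/2)\subseteq S(g,\delta)$ for $g'$ near $g$.

To see that it is dense, let $U\subseteq Y$ be nonempty and open. Put

$$\beta(g)=\lim_{\delta\downarrow0}\ \sup_{s\in S(g,\delta)}\sigma(s),\qquad\beta^*=\sup_{g\in U}\beta(g),\qquad\varepsilon=\frac1{4n}.$$

Choose $g\in U$ with $\beta(g)>\beta^*-\varepsilon$, and $t>0$ with $g+tK\subseteq U$. Choose $s_0\in S(g,t\varepsilon)$ with $\sigma(s_0)>\beta^*-\varepsilon$, and $u\in K$ with $\langle s_0,u\rangle=\sigma(s_0)$. Set $g'=g+tu$. If $\delta\le t\varepsilon$ and $s\in S(g',\delta)$, then

$$\Phi(g)+t\langle s,u\rangle\ge\psi_s(g')\ge\psi_{s_0}(g')-t\varepsilon\ge\Phi(g)+t\sigma(s_0)-2t\varepsilon.$$

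Thus $\langle s,u\rangle>\beta^*-3\varepsilon$. For small enough $\delta$, every such $s$ also has $\sigma(s)\le\beta^*+\varepsilon$. Hence $g'\in O_n\cap U$.

By the Baire category theorem there is a point $g\in\bigcap_nO_n$. Let $u_n$ and $\delta_n$ be its witnesses in (5).

*Part 3: Attaining the supremum.* The flows form a closed, bounded, convex subset of $L^2([0,1]^2)$, so their image $K$ is convex and weakly compact in $L^2$. Choose a subsequence $u_{n_j}$ converging weakly to some $u^*\in K$.

Fix $N$, and let $u$ be a finite convex combination of the $u_{n_j}$ with $j\ge N$. Take $s\in S(g,\delta)$, where $\delta$ is smaller than each of the finitely many $\delta_{n_j}$ involved. By (5),

$$V(1+g+u)\ge\psi_s(g)-1/N\ge\Phi(g)-\delta-1/N.$$

Letting $\delta\downarrow0$ gives $V(1+g+u)\ge\Phi(g)-1/N$.

Apply Fact 1 to $\phi_j(s)=\langle s,1+g+u_{n_j}\rangle$ for $j\ge N$. These functions are uniformly bounded by Part 1. Countable convex combinations of the $u_{n_j}$ lie in $K$, so the required suprema are attained by retained items. We obtain $V(1+g+u^*)\ge\Phi(g)-1/N$ for every $N$. Thus $V(1+g+u^*)=\Phi(g)$.

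Finally, let $s$ be optimal for $1+g+u^*$, and put $f_\pm=1+g+u_\pm^s$. Then

$$\Phi(g)=\langle s,1+g+u^*\rangle\le\langle s,f_\pm\rangle\le V(f_\pm)\le\Phi(g).$$

So $s$ is optimal for both beliefs, and their means differ by $\Gamma(s)$. $\square$

### A.2. Proof of Theorem 4

It suffices to obtain some finite loss bound. Replacing $C(\ell)$ by $\beta C(\ell/\beta)$ scales both the loss and the tolerance by $\beta$. Sums over layers below run from $1$ to $k-1$.

*Part 1: The cost function.* For a small $\eta\in(0,1)$, put

$$R(q)=\sum_iR_i(q)+\frac\eta2\|q\|_2^2,\qquad C_0(\ell)=\max_{q\in\mathcal D_M}\ \langle\ell,q\rangle-R(q).$$

The function $R$ is continuous and $\eta$-strongly convex on a closed convex subset of $L^2$. Hence the maximizer $q_\ell$ is unique, it is the gradient of $C_0$ at $\ell$, and

$$C_0(\ell+b)\le C_0(\ell)+\langle b,q_\ell\rangle+\frac{\|b\|_2^2}{2\eta}. \tag{6}$$

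For simple $\ell$, also define

$$C_1(\ell)=\min_{c>\operatorname{ess\,sup}\ell}\ \Big(c+\int\frac{d\lambda}{c-\ell}\Big).$$

The objective tends to infinity at both ends of its range, so the minimum is attained. At the minimizer, $(c-\ell)^{-2}$ integrates to one. The function $C_1$ is convex, as a partial minimum of a jointly convex function. Holding the minimizing $c$ fixed gives a differentiable upper bound that touches $C_1$ at $\ell$. Therefore $C_1$ has prices at $\ell$, with density $(c-\ell)^{-2}$. Also $0\le C_1(\ell)-\operatorname{ess\,sup}\ell\le2$.

Let $\varphi(y)$ equal $0$ for $y\le0$, $y^2/2$ for $0\le y\le1$, and $y-1/2$ for $y\ge1$. With $N=k+1+\sup_{\mathcal D_M}R$, define

$$C=C_0+\varphi(C_1-C_0-N).$$

The map $(x,y)\mapsto x+\varphi(y-x-N)$ is differentiable, convex, and nondecreasing in each argument. So $C$ is convex, and its prices have density

$$p_\ell=(1-\theta)q_\ell+\theta(c-\ell)^{-2},\qquad\theta=\varphi'\big(C_1(\ell)-C_0(\ell)-N\big)\in[0,1].$$

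Expected profit is concave, so it is maximized exactly where all its directional derivatives vanish. This is incentive compatibility. Since $C\ge C_1-N-1/2$, the loss is bounded by a constant almost everywhere.

We will use two further facts. First, $\theta^2\le2(C(\ell)-C_0(\ell))$. Second, the choice of $N$ makes $C=C_0$ on liabilities with values in $[0,k-1]$.

*Part 2: Consequences of near optimality.* Set $\delta=\eta^2$. Let $\ell$ be $\delta$-optimal for $f\in\mathcal D_M$ among $k$-valued liabilities, and write $q=q_\ell$. All asymptotic notation refers to $\eta\downarrow0$ with $k$ and $M$ fixed, and is uniform in $f$ and $\ell$.

Take the nested sets of Lemma 2 for $f$, and let $\ell^\circ=\sum_i\mathbf 1_{U_i}$. The definition of $R_i$ gives $C(\ell^\circ)=C_0(\ell^\circ)\le\sum_iG_i(\mathbf 1_{U_i})$. Hence

$$\langle\ell^\circ,f\rangle-C(\ell^\circ)\ge\sum_iR_i(f)\ge R(f)-\eta M/2.$$

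Put $\Delta=R(f)+C_0(\ell)-\langle\ell,f\rangle\ge0$. Comparing $\ell$ with $\ell^\circ$ gives

$$\Delta+\big(C(\ell)-C_0(\ell)\big)\le\eta M/2+\delta.$$

It follows that $\Delta=O(\eta)$, $\theta=o(1)$, and $\|p_\ell-q\|_1=o(1)$.

Now let $E$ be a union of level sets of $\ell$. Then $\ell+y\mathbf 1_E$ is still $k$-valued. This move changes each of $C_0$ and $C_1$ by an amount between $0$ and $y$, so it changes their difference by at most $|y|$. Using near optimality, (6), and the fact that $\varphi'$ is 1-Lipschitz, we get

$$y\langle\mathbf 1_E,f-q\rangle\le\delta+\frac{y^2}{2\eta}+|y|(\theta+|y|).$$

Taking $y=\pm\eta^{3/2}$ shows that, uniformly over such $E$,

$$\int_E(f-q)\,d\lambda=o(1). \tag{7}$$

*Part 3: Decomposing the liability.* Consider

$$\Big\langle\ell-\sum_iz_i,\ g\Big\rangle+\sum_iG_i(z_i)-\frac\eta2\|g\|_2^2,\qquad g\in\mathcal D_M,\quad z\in Z^{k-1}.$$

Both domains are convex and weakly compact. The expression is concave and weakly upper semicontinuous in $g$, and convex and weakly continuous in $z$. By the minimax theorem [Sion 1958] it has a saddle point. Its minimum over $z$ is $\langle\ell,g\rangle-R(g)$, so the saddle point has $g=q$ and value $C_0(\ell)$.

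Each $z_i$ at the saddle point is a maximizer for $q$ in layer $i$. From now on, $t_i$ and $\alpha_{ij}$ refer to these maximizers, with $z_0=1$ and $z_k=0$.

Optimality in $g$ says that $q$ is the function $(\ell-\sum_iz_i-c_0)/\eta$ clipped to $[0,M]$, where the constant $c_0$ makes its integral one. Thus

$$\ell=c_0+\sum_iz_i+\eta q+\nu, \tag{8}$$

where $\nu>0$ only if $q=M$, and $\nu<0$ only if $q=0$. Substituting (8) and the saddle value into $\Delta$ gives

$$\Delta=\sum_i\Delta_i+\int|\nu|\,|f-q|\,d\lambda+\frac\eta2\|f-q\|_2^2,\qquad\Delta_i=R_i(f)-\langle z_i,f\rangle+G_i(z_i).$$

Every term is nonnegative, so every term is $O(\eta)$.

Define

$$L_i=\int\big(z_i(t_i-f)_++(1-z_i)(f-t_i)_+\big)\,d\lambda.$$

Moving $z_i$ a fraction $y\in(0,1]$ of the way toward $\mathbf 1\{f>t_i\}$ increases $\langle z_i,f\rangle-G_i(z_i)$ by at least $yL_i-My^2/2$. This increase is at most $\Delta_i$. Taking $y=\sqrt\eta$ yields $L_i=o(1)$.

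*Part 4: Recovering the bands.* Let $\gamma=1/(4k)$. For each $\omega$, let $I(\omega)$ be the set of $v\in[0,M]$ satisfying the following constraints:

- $v\ge t_i(\omega)$ whenever $z_i(\omega)\ge\gamma$;
- $v\le t_i(\omega)$ whenever $z_i(\omega)\le1-\gamma$;
- $v=q(\omega)$ if $|\nu(\omega)|\ge\gamma$.

By (3), $I(\omega)$ is almost everywhere a closed interval containing $q(\omega)$. Let $\tilde f(\omega)$ be its nearest point to $f(\omega)$. The distance $|f-\tilde f|$ is the largest violation of a single constraint, so

$$\gamma\|f-\tilde f\|_1\le\sum_iL_i+\int|\nu|\,|f-q|\,d\lambda=o(1). \tag{9}$$

The function $h=\tilde f-q$ vanishes unless $I(\omega)$ has positive length. At such a point $|\nu|<\gamma$, and each $z_i$ is either below $\gamma$ or above $1-\gamma$. The $t_i$ are nondecreasing in $i$ by Lemma 2, so a value below $\gamma$ cannot precede a value above $1-\gamma$. There is therefore a unique $i\in\{1,\dots,k\}$ with

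$$z_0,\dots,z_{i-1}>1-\gamma,\qquad z_i,\dots,z_k<\gamma.$$

Let $E_i$ be the set of points at which $I(\omega)$ has positive length and this index is $i$.

On $E_i$, (8) gives $|\ell-c_0-(i-1)|\le k\gamma+\eta M<1/2$ for small $\eta$. The sets

$$\hat E_i=\{|\ell-c_0-(i-1)|<1/2\}$$

are pairwise disjoint, each is a union of level sets of $\ell$, and $E_i\subseteq\hat E_i$. By (7) and (9),

$$\int_{E_i}h\,d\lambda=\int_{\hat E_i}h\,d\lambda=o(1).$$

On $E_i\cap J_j$, both $\tilde f$ and $q$ lie in $[t_{i-1,j},t_{ij}]$. If this set has positive measure, then $t_{i-1,j}<t_{ij}$, so $z_i\le z_{i-1}$ almost everywhere on $J_j$. Since $z_{i-1}-z_i\ge1-2\gamma\ge3/4$ on $E_i$, we obtain

$$\lambda(E_i\cap J_j)\le\frac4{3k}(\alpha_{i-1,j}-\alpha_{ij}).$$

By Lemma 2, we may now apply Lemma 3 to $h$ with $A=4/3$. Together with (9) and $\|p_\ell-q\|_1=o(1)$, this gives

$$d(p_\ell,f)\le\frac{8M}{3kH}+o(1).$$

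For sufficiently small $\eta$, depending only on $k$ and $M$, this is at most $3M/(k\ln k)$. $\square$
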